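# How Often Adaptivity Costs: Matching Bounds Across Sample Sizes

Claude

*Autonomous unpublished manuscript*

## Abstract

Estimating a function at a point without knowing its Hölder exponent $s\in[s_0,s_1]$ costs a logarithmic factor. Shihab and Habib (2026) show that the worst-case ratio to the smoothness-aware minimax risk has order $(\log n/\log\log n)^{\beta_1}$, where $\beta_1=s_1/(2s_1+1)$. Their hard function changes with $n$. We hold the function fixed and count the checkpoints $n=2,4,\dots,2^K$ at which the ratio exceeds a threshold $P$. The minimax count has a transition exactly at $P=1$: it is $\Theta(K)$ for every fixed $P<1$ and $\Theta(\log K)$ for every fixed $P>1$. In particular, one procedure comes within a factor $1+\varepsilon$ of the exact nonadaptive minimax risk in all but $O_\varepsilon(\log\log N)$ of the $\log_2N$ octaves below $N$, for every function and every exponent. For all large $P$ we determine the count up to an additive constant, as $\log_2^+\{K/(P^{1/\beta_1}\log P)\}$. Equivalently, each checkpoint discarded halves the logarithm in the cost of adaptivity.

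## 1 Introduction

A minimax lower bound may choose a new instance at every sample size, whereas an analyst who keeps collecting data faces one instance throughout. A worst-case cost of adaptivity therefore measures how large the loss against an oracle can be, and leaves open how long that loss can last.

Shihab and Habib (2026) measure adaptation by a ratio normalized separately on each nuisance slice. For pointwise estimation over nested Hölder balls they find the sharp order $(\log n/\log\log n)^{\beta_1}$. Their hard instance is a bump whose width and exponent both move with $n$. In a separate Gaussian problem, they organize time by geometric checkpoints. Putting these two devices together raises the question studied here: at how many checkpoints can a single function force the cost?

The fixed-sample bounds allow the answer to be nearly all $K$ of them. We prove that it is about $\log_2K$. The reason is that a large error leaves evidence. A feature that misleads the estimator becomes visible a few checkpoints later, and it then rules out a range of exponents permanently. The length of each bad period can be charged to the logarithmic shrinkage of the remaining range. Exponents only need to be resolved to precision $1/K$, so the charges total $\log_2K$.

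Three theorems make this precise. For large thresholds, an explicit rule attains the optimal count up to an additive constant. For every threshold above one, a refinement keeps the count logarithmic. For every threshold below one, the count is linear in $K$, even if the exponent is known. The nonadaptive minimax risk, including its constant, is thus the exact limit of what adaptation can achieve at almost all checkpoints. No self-similarity or other lower bound on the roughness of the function is assumed.

## 2 Setup and Related Work

An observation of size $n\ge1$ is
$$dY(x)=f(x)\,dx+n^{-1/2}dW(x),\qquad x\in[0,1].$$
The target is $\vartheta=f(x_0)$ for a fixed $x_0\in(0,1)$. Fix $L>0$ and $0<s_0<s_1<\infty$. For $s=m+\alpha$, with $m$ an integer and $\alpha\in(0,1]$, let $\mathcal H(s,L)$ consist of the $f\in C^m[0,1]$ with
$$\max_{0\le i\le m}\|f^{(i)}\|_\infty\le L,\qquad [f]_s:=\sup_{x\ne y}\frac{|f^{(m)}(x)-f^{(m)}(y)|}{|x-y|^\alpha}\le L .$$
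These balls shrink as $s$ grows. Write
$$\gamma=\gamma(s)=\frac1{2s+1},\qquad \beta=\beta(s)=s\gamma=\frac{1-\gamma}2,$$
and put $\beta_i=\beta(s_i)$ and $\gamma_1=\gamma(s_1)$.

For a random variable $X$, let $\|X\|=(\mathbb E_fX^2)^{1/2}$. The oracle risk is $R_n^\star(s)=\inf_{\hat\vartheta}\sup_{f\in\mathcal H(s,L)}\|\hat\vartheta-\vartheta\|$. It satisfies the classical bounds
$$c_\star n^{-\beta}\le R_n^\star(s)\le C_\star n^{-\beta}\qquad(n\ge1,\ s\in[s_0,s_1]),\tag{1}$$
where we take $C_\star\ge1$. Appendix B recalls why they are uniform in $s$. Constants depend only on $(s_0,s_1,L,x_0)$ unless indicated, and $\log_2^+=\max(0,\log_2)$.

**Definition 1 (Exceedance count).** A procedure is a family of estimators $(\hat\vartheta_n)_{n\ge1}$. Its ratio at $f\in\mathcal H(s,L)$ is $\rho_n(f,s)=\|\hat\vartheta_n-\vartheta\|/R^\star_n(s)$. Define
$$\mathcal N_K(P)=\inf_{(\hat\vartheta_n)}\ \sup_{s\in[s_0,s_1]}\ \sup_{f\in\mathcal H(s,L)}\#\{t\in\{1,\dots,K\}:\rho_{2^t}(f,s)>P\}.$$

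We call $t=\log_2n$ the time. For a set $E$ of real times, $|E|_K$ denotes the number of octaves $[k,k+1)$, $k=1,\dots,K$, that meet $E$. Our upper bounds control this larger count, so they also cover sample sizes between checkpoints.

**Proposition 1 (Scaling and splitting).**

1. For $a\ge1$, the minimax risk over $\mathcal H(s,aL)$ at size $n$ equals $aR^\star_{a^2n}(s)$. Moreover, $R^\star_{a^2n}(s)\le R^\star_n(s)\le aR^\star_{a^2n}(s)$.
2. By randomization, an observation of size $n$ yields independent observations of any sizes summing to at most $n$.
3. The laws under $f$ and $\tilde f$ are within $\sqrt n\|f-\tilde f\|_{L^2}$ in total variation.

*Proof.* The size-weighted average of independent observations is sufficient, which gives the second claim and monotonicity in $n$. Dividing the observation by $a$ gives the first claim. The third is Pinsker's inequality. ∎

Randomization can be removed from a final estimator by conditional expectation, without increasing its risk.

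### 2.1 The comparison contract

The loss and the denominator are those of Shihab and Habib. The procedure knows $L$ and $[s_0,s_1]$, and the oracle also knows $s$. The change is that $f$ is chosen once for all checkpoints. The exceptional checkpoints may depend on $f$, but the bound on their number may not. Access to the earlier part of a data stream would not help the procedure, because the current observation is sufficient.

### 2.2 Related Work

Lepski (1991) discovered the logarithmic penalty, and Brown and Low (1996) derived it from a constrained risk inequality. Lepski and Spokoiny (1997) found its sharp dependence on the exponent. Shihab and Habib (2026) optimized that profile over slices for $s_1\le2$. All of these results take the supremum over $f$ separately at each $n$.

The penalty can be reduced by changing the loss to a local average or a probabilistic error (Cai and Low 2005, 2006). Another line of work restricts attention to self-similar functions, whose exponent can be estimated (Giné and Nickl 2010). We keep squared error at a point and the full Hölder balls.

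Two earlier works are closest in spirit. Brown, Low and Zhao (1997) show that fixed-function asymptotics can differ greatly from uniform ones. Van Erven, Grünwald and de Rooij (2008) remove a logarithmic factor in model selection under risk accumulated over sample sizes. Neither determines how often pointwise adaptation must fail. A bounded average ratio would not settle that question, since it permits exceedances at a positive fraction of checkpoints. The iterated logarithm in time-uniform estimation (Duchi and Haque 2024) is a different quantity, which measures the size of an error.

Several of our ingredients are borrowed. Selecting the smallest accepted model, with critical values that depend on two indices, is a form of Lepski's method; see Birgé (2001) and Spokoiny and Willrich (2015). Choosing the simplest class not contradicted by the data follows Donoho (1988) and Davies and Kovac (2001). Appendix B uses the Brown–Low argument at each checkpoint. Appendix D uses renormalization (Donoho and Low 1992) and the familiar device of stacking perturbations at separated scales. To our knowledge, the counting argument and the resulting law for $\mathcal N_K(P)$ are new.

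### 2.3 Two Accounting Principles

Let $r=\lceil s_1\rceil$. Let $V_j$ be the space of functions that are polynomials of degree less than $r$ on each half-open dyadic interval of length $2^{-j}$. Let $k_j\in V_j$ represent evaluation at $x_0$. It is supported on the interval containing $x_0$, and its Legendre expansion gives $\|k_j\|_{L^2}\le r2^{j/2}$ and hence $\|k_j\|_{L^1}\le r$. At size $n=2^t$, set
$$F_j=\int k_j\,dY,\qquad \sigma_j=r2^{(j-t)/2},\qquad \psi=\psi_t(s)=r2^{-\beta t}.$$
Then $F_j$ is Gaussian with variance at most $\sigma_j^2=\psi^22^{j-\gamma t}$. For $f\in\mathcal H(s,L)$, Taylor's theorem gives
$$|\mathbb EF_j-\vartheta|\le rL2^{-js}=L\psi\,2^{s(\gamma t-j)}.\tag{2}$$

Since $k_{j-1}$ is the orthogonal projection of $k_j$ onto $V_{j-1}$, we can write
$$F_j-F_{j-1}=\mu_j+\sigma_jz_j\qquad(j\ge1),$$
where the $z_j$ are independent centered Gaussians of variance at most one. The coefficients $\mu_j$ do not depend on $t$. They satisfy $|\mu_j|\le rA2^{-js}$ with $A=1+L(1+2^{s_1})$.

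**The selection rule.** For $t\ge2$ and an integer $J\ge\gamma_1t$, let $a_j(J)=rA2^{(j-jt/J)/2}$. This is the coefficient envelope for the exponent whose optimal level is $J$. Accept $J$ if
$$|F_j-F_{j-1}|\le a_j(J)+6\sigma_j\sqrt{1+|j-J|}\qquad\text{for all }j\ge1.\tag{3}$$
Let $\hat J$ be the smallest accepted level, and report $F_{\hat J}$. For $t<2$, report zero. Note that (3) also tests levels coarser than $J$. These tests retain the evidence left by earlier errors.

**Refuted slopes.** The following deterministic quantities depend on $(f,s)$ and are used only in the analysis. Indices with $\mu_j=0$ are ignored. Define the arrival time $\tau_j$ and the slack $d_j$ by
$$|\mu_j|=rA2^{(j-\tau_j)/2},\qquad d_j=\gamma\tau_j-j\ge0 .$$
Then
$$|\mu_j|/\sigma_j=A2^{(t-\tau_j)/2},\qquad |\mu_j|/\psi=A2^{\beta(t-\tau_j)-d_j/2}.\tag{4}$$
Fix a large constant $C_1\ge2^{1/\gamma_1}$. A slope $\xi\in[\gamma_1,\gamma]$ is *refuted* at time $t\ge2$ if, for some $j$,
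$$\xi\le\frac{j-1}{\tau_j}\qquad\text{and}\qquad 2^{t-\tau_j}\ge C_1\{1+(\gamma-\xi)t\}.\tag{5}$$
The true slope $\gamma$ is never refuted. Refutation is permanent, because $2^t/(1+ct)$ increases on $t\ge2$ for every $c\ge0$. Let $\xi(t)$ be the infimum of the unrefuted slopes, and put
$$g(t)=(\gamma-\xi(t))\,t,\qquad U(t)=\psi^{-1}\sum_{j>\xi(t)t}|\mu_j|.$$
Thus $g(t)/t$ is nonincreasing, and $U(t)$ is the normalized bias that remains unresolved.

The first principle says that this bias controls the risk.

**Lemma 2 (Risk is controlled by unresolved bias).** For $t\ge2$ and $f\in\mathcal H(s,L)$:

(a) $\mathbb P(\hat J\ge\lceil\gamma t\rceil+k)\le e^{-4k}$ for all integers $k\ge0$.

(b) $\|F_{\hat J}-\vartheta\|\le C\psi\{1+U(t)\}$.

(c) For all $\eta,G>0$ there is $D=D(\eta,G)$ such that $I=[F_{\hat J}-D\sigma_{\hat J},F_{\hat J}+D\sigma_{\hat J}]$ satisfies $\|\operatorname{dist}(\vartheta,I)\|\le2\eta\psi$ whenever $U(t)\le\eta$ or $g(t)\le G$.

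The second says that the unresolved bias is rarely large.

**Lemma 3 (Large bias forces refutations).** For $f\in\mathcal H(s,L)$ and $K\ge1$:

(a) For all $u$ above a constant,
$$|\{t\ge2:U(t)>u\}|_K\le\log_2^+\{C(\beta_1-\beta)Ku^{-1/\beta}\}.$$

(b) For every $\eta>0$ there is $G=G(\eta)$ with
$$|\{t\ge2:U(t)>\eta,\ g(t)>G\}|_K\le4\log_2(K+1).$$

Both lemmas are proved in Appendix A.

## 3 Three Thresholds and Matching Bounds

Table 1 summarizes the results.

| Threshold | $\mathcal N_K(P)$ | Upper bound | Lower bound |
|---|---|---|---|
| Any $P\ge P_0$ | $\log_2^+\dfrac{K}{P^{1/\beta_1}\log P}+O(1)$ | Rule (3) | One bump |
| Fixed $P>1$ | $\Theta_P(\log K)$ | Validated oracle estimators | One bump |
| Fixed $P<1$ | $\Theta_P(K)$ | Trivial | Stacked hard instances |

*Table 1: The minimax number of checkpoints at which the ratio exceeds $P$. The last two rows are asymptotic in $K$.*

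### 3.1 Large thresholds: the count up to an additive constant

**Theorem 4 (Exceedance law).** There are positive constants $c,C,P_0$ such that, for all $K\ge1$ and $P\ge P_0$,
$$\log_2^+\frac{cK}{P^{1/\beta_1}\log P}\ \le\ \mathcal N_K(P)\ \le\ \log_2^+\frac{CK}{P^{1/\beta_1}\log P}.$$
The rule (3), which depends on neither $K$ nor $P$, attains the upper bound. For every $s\in[s_0,s_1]$ and $f\in\mathcal H(s,L)$, it satisfies
$$|\{t:\rho_{2^t}(f,s)>P\}|_K\le\log_2^+\frac{C(\beta_1-\beta(s))K}{P^{1/\beta(s)}}.\tag{6}$$

The upper bound combines Lemmas 2 and 3. For the lower bound, either the zero function already has many exceedances, or it has none on a long block of checkpoints. In the second case, one bump causes an exceedance throughout that block. Appendix B gives the proof.

Against rule (3), therefore, a function with features at arbitrarily many scales gains only $O(1)$ exceedances over what a single bump, or the zero function, forces on every procedure.

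### 3.2 Thresholds above one: the exact oracle constant

**Theorem 5 (Sharp adaptation outside logarithmically many octaves).** For every $\varepsilon>0$ there is a procedure such that, for all $K\ge1$, $s\in[s_0,s_1]$ and $f\in\mathcal H(s,L)$,
$$|\{t:\rho_{2^t}(f,s)>1+\varepsilon\}|_K\le C_\varepsilon\log(2K).$$
Consequently $\mathcal N_K(P)=\Theta_P(\log K)$ as $K\to\infty$, for every fixed $P>1$.

The proof treats near-minimax estimators as black boxes and needs no formula for the oracle constant. Rule (3), run on a small part of the data, narrows the exponent to boundedly many cells of width of order $1/t$. Another small part is used to estimate the risk that each cell's estimator had at earlier times. A cell that performed badly is rejected after a bounded delay. Only boundedly many failures can then occur while $t$ doubles. Appendix C gives the construction.

### 3.3 Thresholds below one: a linear count

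**Theorem 6 (The constant one is optimal).** Let $s\in[s_0,s_1]$ be a noninteger, and let $P<1$. There is an integer $Q=Q(s,P)$ with the following property. For every procedure, even one tuned to $s$, some $f\in\mathcal H(s,L)$ has
$$\rho_{2^t}(f,s)>P\qquad\text{for all }t=Q,2Q,3Q,\dots.$$
Consequently $\mathcal N_K(P)\ge\lfloor K/Q\rfloor$.

A slowly varying cutoff localizes the minimax problem while losing almost none of its constant. Hard instances at well-separated scales then fit together inside the same Hölder ball. Appendix D gives the proof.

The three theorems can also be read as statements about the cost itself. Let $\mathcal C_K^{(k)}$ be the minimax value of the largest ratio that remains after the $k$ worst of the $K$ checkpoints are discarded.

**Corollary 7 (Trimmed cost of adaptivity).** Put $x=K/2^k$. Uniformly over all $K$ and $k\ge0$ for which $x$ exceeds a constant,
$$\mathcal C_K^{(k)}\asymp(x/\log x)^{\beta_1}.$$
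If $K\to\infty$ with $k/\log K\to\infty$ and $k/K\to0$, then $\mathcal C_K^{(k)}\to1$.

*Proof.* The trimmed ratio is at most $P$ exactly when there are at most $k$ exceedances. For the first claim, apply Theorem 4 with $P$ a large, and then a small, constant multiple of $(x/\log x)^{\beta_1}$. The second claim follows from Theorems 5 and 6. ∎

At $k=0$ this is the order found by Shihab and Habib.

## 4 Discussion and Conclusion

The size of the pointwise cost of adaptivity cannot be improved, but the cost can be confined to $O(\log\log N)$ of the $\log_2N$ octaves below $N$. In all other octaves, knowing the exponent improves on the adaptive guarantee by at most a factor $1+\varepsilon$. Neither the order of that count nor the constant one can be improved.

The upper bounds use the known radius $L$, which allows a coarse coefficient to refute an exponent permanently. We make no claim for an unrestricted radius. The procedure of Theorem 5 is an existence result, unlike the explicit rule (3). The best dependence of $C_\varepsilon$ on $\varepsilon$, and the order of $\mathcal N_K(1)$, remain open.

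## Appendix A: The Accounting Principles

### Proof of Lemma 2

**Overshooting.** Let $k\ge1$, and let $B$ be the block of $k$ integers starting at $\lceil\gamma t\rceil$. For $J\in B$ we have $|\mu_j|\le a_j(J)$ for every $j$. If all of $B$ is rejected, then $\sum_jM_j\ge k$, where
$$M_j=\#\{J\in B:z_j^2>36(1+|j-J|)\}.$$
The $M_j$ are independent and satisfy $M_j\le z_j^2/18$. Also $M_j=0$ unless $z_j^2>36(1+\operatorname{dist}(j,B))$. Since $\mathbb Ee^{3z_j^2/8}\le2$,
$$\mathbb Ee^{4.5M_j}\le1+2e^{-4.5(1+\operatorname{dist}(j,B))}.$$
The product over $j$ is at most $e^{k/2}$. Markov's inequality proves (a).

**Undershooting.** Let $\gamma_1t\le J<\xi(t)t$ and $u=\gamma t-J$. The slope $J/t$ is refuted by some $j$. With $w=t-\tau_j$, condition (5) gives $2^w\ge C_1(1+u)$ and
$$jt/J\ge\tau_jj/(j-1)\ge\tau_j+1.$$
Hence $a_j(J)\le|\mu_j|/\sqrt2$. Furthermore, $j-J\le u$ and $J-j\le(j/\tau_j)w\le w$. By (4), acceptance of $J$ requires
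$$|z_j|\ge\tfrac142^{w/2}-6\sqrt{1+u+w}\ge\tfrac182^{w/2},$$
where the last inequality holds for large $C_1$. Enlarging $C_1$ if necessary,
$$\mathbb P(\hat J=J)\le e^{-C_1u/128}\le2^{-(2s_1+1)u}.\tag{7}$$

**Risk.** Write $F_J-\vartheta=Z_J+b_J$, with $Z_J$ centered and $b_J$ deterministic. Part (a) implies
$$\sum_J\sigma_J^2\,\mathbb P(\hat J=J)^{1/2}\le C\psi^2.\tag{8}$$
Cauchy–Schwarz then gives $\|Z_{\hat J}\|\le C\psi$. For $J<\xi(t)t$, (2) and (7) give
$$b_J^2\,\mathbb P(\hat J=J)\le L^2\psi^22^{-(\gamma t-J)},\tag{9}$$
and these terms sum to at most $2L^2\psi^2$. For $J\ge\xi(t)t$ we have $|b_J|\le\sum_{j>J}|\mu_j|\le\psi U(t)$. This proves (b).

For (c), use
$$\operatorname{dist}(\vartheta,I)\le(|Z_{\hat J}|-D\sigma_{\hat J}/2)_++(|b_{\hat J}|-D\sigma_{\hat J}/2)_+ .$$
By Cauchy–Schwarz and (8), the first term has norm $o(1)\psi$ as $D\to\infty$, uniformly in $(f,s,t)$. By (2), the second term vanishes unless $\gamma t-\hat J\ge u_D$, where $u_D=\log_2(D/2L)/(s_1+\frac12)\to\infty$.

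By (9), the levels below $\xi(t)t$ therefore contribute $o(1)\psi$ to its norm. The other levels contribute at most $\psi U(t)$, and nothing if $g(t)<u_D$. Taking $D$ large proves (c). ∎

### Proof of Lemma 3

**Step 1: large bias has a witness.** For real $q$, call $j$ a *$q$-witness* at time $t$ if $j>\xi(t)t$ and $t-\tau_j\ge q+d_j/2$. We claim that $U(t)\le C_22^{\beta q}$ when there is no such witness.

Take $j>\xi(t)t$, and put $v=t-\tau_j-q<d_j/2$ and $x_j=\gamma(t-q)-j=\gamma v+d_j$.

- If $v\ge0$, then $\beta v-d_j/2\le-d_j/4\le-|x_j|/6$.
- If $v<0$, then $\beta v-d_j/2\le-\beta_0|x_j|$.

The $x_j$ have unit spacing, so summing (4) proves the claim.

**Step 2: unresolved coefficients are recent.** Every $j>\xi(t)t$ satisfies
$$2^w\le C_1(1+g(t)),\qquad w=t-\tau_j.\tag{10}$$
This is immediate if $w\le1/\gamma_1$. Otherwise $j-1>\xi(t)\tau_j+\xi(t)w-1>\xi(t)\tau_j$. Some unrefuted slope then lies in $[\xi(t),(j-1)/\tau_j]$, and the failure of (5) for that slope gives (10).

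**Step 3: a witness lowers a potential.** Choose $G_0\ge2$ so that $\log_2(8C_1x)\le x/2$ for $x\ge G_0$. Suppose that $t<K+1$ has a $q$-witness $j$ and that $g=g(t)\ge\max(G_0,-2q)$. Define
$$t'=\tau_j+\log_2(8C_1g).$$
By (10) and $g\le t$, we have $\tau_j\ge t/2$ and $t'>t$. Also,
$$t'-t\le\log_2(8C_1g)-q-d_j/2\le t.\tag{11}$$

Every slope $\xi\in[\xi(t),(j-1)/\tau_j]$ has $1+(\gamma-\xi)t'\le3g$, so it is refuted at time $t'$. Smaller slopes remain refuted. Therefore
$$g(t')/t'\le(d_j+1)/\tau_j\le2(d_j+1)/t.$$

Define the potential $\Phi(t)=\log_2^+\{(K+1)g(t)/t\}$. It is nonincreasing and lies between $0$ and $\Phi_0=\log_2^+\{(\gamma-\gamma_1)(K+1)\}$. The last display gives
$$\Delta(t):=\Phi(t)-\Phi(t')\ge\log_2g-\log_2(2d_j+2).\tag{12}$$

**Step 4: summation.** Let $E\subset[2,K+1)$ consist of times to which Step 3 applies. Choose $t_1\in E$ in the first octave that meets $E$. Given $t_i$, choose $t_{i+1}\in E$ in the first octave that meets $E$ and starts at or after $t_i'$. The intervals $[t_i,t_i')$ are disjoint, so
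$$|E|_K\le\sum_i(t_i'-t_i+2),\qquad\sum_i\Delta(t_i)\le\Phi_0.\tag{13}$$

For (a), define $q$ by $C_22^{\beta q}=u$, and let $q_0=\log_2\{128C_1(1+G_0)\}$. For large $u$ we have $q\ge q_0$. Every time with $U(t)>u$ has a $q$-witness, and (10) forces $g(t)\ge G_0$. Since $\log_2(d+1)\le1+d/2$, (11) and (12) yield
$$t'-t+2\le\Delta(t)-(q-q_0).$$
If $E$ is nonempty, (13) gives $|E|_K\le\Phi_0-(q-q_0)$. This proves (a), because $\gamma-\gamma_1=2(\beta_1-\beta)$.

For (b), define $q$ by $C_22^{\beta q}=\eta$, so that $|q|\le C_\eta$. By (10), a witness has $d_j\le2\log_2(2C_1g)+2|q|$ when $g\ge1$. For $g>G(\eta)$ large, (12) gives $\Delta(t)\ge\frac12\log_2g$, and (11) gives $t'-t+2\le2\log_2g$. Thus (13) gives $|E|_K\le4\Phi_0$. ∎

## Appendix B: Proof of Theorem 4

**Upper bound.** For $t<2$ the ratio is bounded by a constant. For $t\ge2$, (1) and Lemma 2(b) give $\rho_{2^t}\le C(1+U(t))$. Lemma 3(a) now proves (6).

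With $\delta=\beta_1-\beta$, we have $1/\beta-1/\beta_1=\delta/(\beta\beta_1)\ge4\delta$. Hence
$$\delta P^{-1/\beta}\le P^{-1/\beta_1}\delta e^{-4\delta\log P}\le P^{-1/\beta_1}/\log P,$$
which gives the bound uniformly over slices.

**One bump.** Fix a smooth $\varphi:\mathbb R\to[0,1]$ supported in $[-1,1]$, with $\varphi(0)=1$. For $\tau\ge0$, let
$$f_\tau(x)=c_0h^s\varphi((x-x_0)/h),\qquad h=2^{-\gamma\tau}.$$
For a small constant $c_0\le1/2$, this function lies in $\mathcal H(s,L)$ and satisfies $\|f_\tau\|_{L^2}^2\le2^{-\tau}$.

At time $t=\tau+w$, let $e_0$ and $e_1$ be the risks of an estimator at $0$ and at $f_\tau$. The likelihood ratio has $L^2(\mathbb P_0)$ norm $\exp(2^t\|f_\tau\|_{L^2}^2/2)\le2^{2^w}$. By Cauchy–Schwarz, $|\mathbb E_{f_\tau}\hat\vartheta|\le2^{2^w}e_0$, and so
$$e_1\ge c_02^{-\beta\tau}-2^{2^w}e_0.\tag{14}$$
Taking $w=0$ gives the lower bound in (1). The upper bound in (1) follows from (2) with $j=\lceil\gamma t\rceil$.

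**A block of exceedances.** For $P_0$ large, we may choose $s$ with $\delta=\beta_1-\beta=1/\log P$. Let $\mathcal W$ be the set of integers $w$ with
$$(2PC_\star/c_0)^{1/\beta}<2^w\le\delta K/2.$$
Since $P^{1/\beta}\le e^{1/\beta_0^2}P^{1/\beta_1}$, its size $\ell$ is at least $\log_2^+\{cK/(P^{1/\beta_1}\log P)\}$. We show that every procedure has at least $\ell$ exceedances on some instance. We may assume $\ell\ge1$.

Suppose the pair $(f,s)=(0,s_1)$ has fewer than $\ell$ exceedances. Because $K/2\ge2^{\ell+1}\ge\ell^2$, the range $[K/2,K]$ contains $\ell$ disjoint blocks of $\ell$ consecutive integers. One block contains no exceedance for that pair. Write it as $\tau+\mathcal W$, where $\tau\ge0$.

At each time $t=\tau+w$ in the block, $e_0\le PC_\star2^{-\beta_1t}$ and $2^w\le\delta t$. By (14),
$$2^{\beta t}e_1\ge c_02^{\beta w}-PC_\star2^{2^w-\delta t}>PC_\star .$$
Hence $\rho_{2^t}(f_\tau,s)>P$ on the whole block. ∎

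## Appendix C: Proof of Theorem 5

The lower bound on $\mathcal N_K(P)$ follows from Theorem 4 and monotonicity in $P$.

For the upper bound, fix a small $\eta>0$. Named constants in this appendix may depend on $\eta$, while the constant in $O(\eta)$ does not. Let $\nu=\lceil1/\eta\rceil$, and call the multiples of $1/\nu$ *grid times*.

At grid time $t$ we use three independent observations: a main one of size $2^t$, and pilot and validation observations of size $\eta2^t$ each. The resulting estimator serves for all $n$ with $2^t\le n/(1+2\eta)<2^{t+1/\nu}$. By Proposition 1, it suffices to obtain risk $(1+O(\eta))R^\star_{2^t}(s)$ outside $O_\eta(\log 2K)$ grid times $t\le K+1$. We may assume that $t$ exceeds a constant depending on $\eta$. Write $\psi=\psi_t(s)$.

**Step 1: a pilot interval.** Run rule (3) on the pilot observation, whose time is $t_0=t+\log_2\eta\ge t/2$. Note that $\psi_{t_0}(s)\le\eta^{-1/2}\psi$. Lemmas 3(b) and 2(c), with tolerance $\eta^2/2$, give an interval $I$ such that
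$$\|\operatorname{dist}(\vartheta,I)\|\le\eta\psi\tag{15}$$
outside $O_\eta(\log2K)$ grid times.

Its length is $|I|=2D\psi_{t_0}(s)2^{(\hat J-\gamma t_0)/2}$. By Lemma 2(a), there are constants $B$ and $H$ such that the event $\mathcal E=\{|\hat J-\gamma t_0|\le B\}$ satisfies
$$\big\|\,|I|\,\mathbf 1_{\mathcal E^c}\big\|\le\eta\psi,\qquad |I|\le H\psi\ \text{ on }\mathcal E.\tag{16}$$
Set $B'=4B+8$ and $H'=2^{B'}H$.

**Step 2: one estimator per cell.** Epoch $i$ consists of the grid times in $[2^i,2^{i+1})$. In that epoch, partition $[s_0,s_1]$ into its nonempty intersections with the intervals $(l/(M2^i),(l+1)/(M2^i)]$, where $M$ is a large integer. Label each cell by its largest point $b$. Let $\mathcal H_b$ be the union of the balls $\mathcal H(s',L)$ over $s'$ in the cell.

For a time $k$ in the epoch, Proposition 1 provides an estimator $T_{k,b}$ at size $2^k$ whose risk on $\mathcal H(b,(1+\eta)L)$ is at most $(1+\frac32\eta)R^\star_{2^k}(b)$. Define its truncated ratio
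$$\lambda_{k,b}(f)=\big\|\min\{|T_{k,b}-\vartheta|,H'\psi_k(b)\}\big\|\big/R^\star_{2^k}(b).$$
We claim that, for large $k$,
$$\lambda_{k,b}(f)\le1+2\eta\qquad\text{for all }f\in\mathcal H_b.\tag{17}$$

Let $f\in\mathcal H(s',L)$ with $s'=m+\alpha$ in the cell. Then $m<s'\le b\le m+1$ and $b-s'\le2/(Mk)$. Put
$$f_h(x)=\int_0^1f((1-h)x+hu)\,du,\qquad h=2^{-2k/\min(s_0,1)}.$$
The derivatives of $f_h$ through order $m$ are bounded by $L$, and
$$|f_h^{(m)}(x)-f_h^{(m)}(y)|\le L\min\{|x-y|^\alpha,h^{\alpha-1}|x-y|\}\le Lh^{-(b-s')}|x-y|^{b-m}.$$
For large $M$ we have $h^{-(b-s')}\le1+\eta$, so $f_h\in\mathcal H(b,(1+\eta)L)$.

Also $\|f-f_h\|_\infty\le L4^{-k}$. The two laws are therefore $o(1)$ apart in total variation, and the two targets are $o(\psi_k(b))$ apart. The normalized truncated loss is bounded, so (17) follows.

**Step 3: testing past performance.** Fix the true pair $(f,s)$. Call a cell *near* if $|\gamma(b)-\gamma|\le B'2^{-i}$. The number of near cells is at most a constant $Z$. For each of them, $\psi_k(b)/\psi_k(s)\in[2^{-B'},2^{B'}]$ throughout the epoch. Call $b$ *exposed* at time $k$ if $\lambda_{k,b}(f)>1+5\eta$.

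Let $p=\eta^2/(H^2Z)$. We construct a constant lag $\Lambda$ and, for each cell, a test based on the validation observation at time $t$. For near cells, the test has two properties:

- (i) If $f\in\mathcal H_b$, it rejects with probability at most $p$.
- (ii) If $b$ was exposed at some time $k\le t-\Lambda$ of the same epoch, it rejects with probability at least $1-p$.

For a large integer $u$, let $F$ be the projection estimator at level $\lceil\gamma(b)k\rceil+u$, computed from an observation of size $2^{k+2u}$. Its standard deviation is at most $2^{(1-u)/2}\psi_k(b)$. If $b$ is near, (2) bounds its bias by $L2^{B'+s(2B'-u)}\psi_k(b)$. We can thus fix $u=u(\eta)$ so that $\|F-\vartheta\|\le\eta R^\star_{2^k}(b)$.

The statistic
$$V=\min\{|T_{k,b}-F|,H'\psi_k(b)\}^2/R^\star_{2^k}(b)^2$$
is bounded by a constant. For near $b$, it satisfies $|(\mathbb EV)^{1/2}-\lambda_{k,b}(f)|\le\eta$. Hence $\mathbb EV\le(1+3\eta)^2$ if $f\in\mathcal H_b$, and $\mathbb EV\ge(1+4\eta)^2$ if $b$ is exposed at $k$.

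The validation observation yields $\lfloor\eta2^{t-k}/(1+4^u)\rfloor$ independent copies of $V$. Reject $b$ if, for some $k\le t-\Lambda$ in the epoch, their average exceeds the midpoint of those two bounds. By Hoeffding's inequality, each comparison errs with probability at most $\exp(-c_\eta2^{t-k})$. For large $\Lambda$ these probabilities sum to at most $p$, which proves (i) and (ii). Independence between different pairs $(k,b)$ is not needed.

**Step 4: the estimator.** The candidates are the cells with $|\gamma(b)t_0-\hat J|\le B+4$. Let $\hat b$ be the largest candidate that is not rejected. Compute $T_{t,\hat b}$ on the main observation and project it onto $I$. If there is no such candidate, report the midpoint of $I$.

Call $t$ *fresh* if some near cell is exposed at $t$ but at no time $k\le t-\Lambda$ of the same epoch. Each near cell accounts for at most $\nu\Lambda+1$ fresh times in an epoch. There are therefore $O_\eta(\log2K)$ fresh times in total.

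Suppose that $t$ is not fresh and satisfies (15). Let $\mathcal E'$ be the event that $\mathcal E$ holds and no test of a near cell errs in the sense of (i) or (ii). Then $\mathbb P(\mathcal E\setminus\mathcal E')\le Zp$.

On $\mathcal E'$ every candidate is near. The cell containing $s$ has $|\gamma(b)-\gamma|t_0\le4$, so it is a candidate, and it is not rejected. Thus $\hat b\ge s$. By (ii), and because $t$ is not fresh, $\hat b$ is not exposed at $t$. Nestedness gives $R^\star_{2^t}(\hat b)\le R^\star_{2^t}(s)$.

The error is always at most $\operatorname{dist}(\vartheta,I)+|I|$. Since projection is a contraction, on $\mathcal E'$ it is at most
$$\operatorname{dist}(\vartheta,I)+\min\{|T_{t,\hat b}-\vartheta|,H'\psi_t(\hat b)\}.$$
The main observation is independent of $(I,\hat b,\mathcal E')$. By (15) and (16), the risk is at most
$$2\eta\psi+H\psi\sqrt{Zp}+(1+5\eta)R^\star_{2^t}(s)=(1+O(\eta))R^\star_{2^t}(s).$$
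Choosing $\eta$ small in terms of $\varepsilon$ completes the proof. ∎

## Appendix D: Proof of Theorem 6

Write $s=m+\alpha$ with $0<\alpha<1$, and fix a small $\eta>0$. Constants here may depend on $s$. For a family $\mathcal G$ of functions on $\mathbb R$, let $v(\mathcal G)$ be the minimax root mean squared error for estimating $g(0)$ from $g(u)\,du+dW(u)$.

**Step 1: a cutoff that nearly preserves the radius.** For a constant $H$ chosen in Step 2, let
$$\mathcal G_0=\{g\in C^m(\mathbb R):[g]_s\le L,\ |g^{(i)}(0)|\le H\text{ for }0\le i\le m\}.$$
By Taylor's theorem, there is $R\ge1$ such that $|g^{(i)}(x)|\le2L\max(|x|,R)^{s-i}$ for all $g\in\mathcal G_0$ and $i\le m$.

For any $\omega>0$ there is a smooth, even, compactly supported $\chi:\mathbb R\to[0,1]$ that equals one on $[-R,R]$ and satisfies $|\chi^{(i)}(x)|\le\omega|x|^{-i}$ for $1\le i\le m+1$. To obtain it, apply a fixed smooth step function to $\log|x|/\log R'$ with $R'$ large.

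By Leibniz's rule, $(\chi g)^{(m)}=\chi g^{(m)}+e$ with $|e'(x)|\le C\omega|x|^{\alpha-1}$. Integration gives $[e]_\alpha\le C\omega$. For $|x|\le|y|$,
$$|\chi(y)g^{(m)}(y)-\chi(x)g^{(m)}(x)|\le L|x-y|^\alpha+2L\omega\int_{|x|}^{|y|}u^{\alpha-1}du\le(L+C\omega)|x-y|^\alpha.$$
For small $\omega$, every member of $\mathcal G_1=\{\chi g:g\in\mathcal G_0\}$ therefore has seminorm at most $(1+\eta)L$.

**Step 2: the local family is nearly as hard as the full ball.** We show that, for large $n$,
$$R^\star_{(1+\eta)n}(s)\le(v(\mathcal G_1)+2\eta)\,n^{-\beta}.\tag{18}$$
Let $h=n^{-\gamma}$ and $\tilde f(u)=h^{-s}f(x_0+hu)$. An observation of size $n$ rescales to $dZ=\tilde f\,du+dW$, on an interval that contains the support of $\chi$ for large $n$. Extend $\tilde f$ to $\mathbb R$ by keeping its $m$th derivative constant beyond each endpoint. This preserves $[\tilde f]_s\le L$.

From an independent observation of size $\eta n$, fit a polynomial $\hat p$ of degree at most $m$ to $\tilde f$ by least squares on $[-1,1]$. Let $X=\max_{i\le m}|(\tilde f-\hat p)^{(i)}(0)|$. The fit has bounded bias and Gaussian noise of variance $O(1/\eta)$, so $\mathbb EX^4\le C_\eta$ uniformly in $f$ and $n$. Choose $H$ so that $\|2X\mathbf 1_{X>H}\|\le\eta$.

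With an independent Brownian motion $W'$, form
$$\chi\,(dZ-\hat p\,du)+\sqrt{1-\chi^2}\,dW'.$$
Given $\hat p$, this is a unit-noise observation of $\chi(\tilde f-\hat p)$. That function belongs to $\mathcal G_1$ when $X\le H$. Apply an estimator with values in $[-H,H]$ and risk at most $v(\mathcal G_1)+\eta$ on $\mathcal G_1$, and add $\hat p(0)$. When $X>H$ the error is at most $2X$. Multiplying by $h^s=n^{-\beta}$ proves (18).

**Step 3: smoothing.** The family $\mathcal G_1$ is equicontinuous and has a common compact support. Convolve it with a narrow, smooth, compactly supported probability density, and call the result $\mathcal G$. Each function moves arbitrarily little, uniformly over the family, in both the supremum norm and $L^2$. Estimators for $\mathcal G$ may be clipped to $[-H-1,H+1]$. The total variation bound therefore gives $v(\mathcal G_1)\le v(\mathcal G)+\eta$ for a narrow enough density.

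By (1), (18) and Proposition 1, for all large $n$,
$$v(\mathcal G)\ge(1-O(\eta))\,n^\beta R^\star_n(s).\tag{19}$$
Every $g\in\mathcal G$ has $[g]_s\le(1+\eta)L$. For some $B=B(\eta)$, it is supported in $[-B,B]$, and its derivatives of orders $0$ through $m+1$ are bounded by $B$.

**Step 4: stacking.** Let $a=1/(1+2\eta)$, $n_k=2^{kQ}$ and $h_k=n_k^{-\gamma}$. For any $g_1,g_2,\ldots\in\mathcal G$, put
$$f(x)=a\sum_{k\ge1}h_k^sg_k((x-x_0)/h_k),$$
and let $f_k$ be the $k$th partial sum.

For large $Q$, we have $f\in\mathcal H(s,L)$. Indeed, its derivatives through order $m$ are bounded by $B\sum_kh_k^\alpha\le L$. With $\zeta_k=|x-y|/h_k$, the $k$th term contributes at most
$$a\min\{(1+\eta)L,\ B\zeta_k^{1-\alpha},\ 2B\zeta_k^{-\alpha}\}$$
to the Hölder quotient at $(x,y)$. The $\zeta_k$ are geometric with ratio $2^{\gamma Q}$. Since $0<\alpha<1$, all terms except one minimizing $|\log\zeta_k|$ sum to at most $a\eta L$ for large $Q$. Hence $[f]_s\le L$.

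Now fix a procedure and choose the $g_k$ in order. With $f_{k-1}$ fixed, clip $(\hat\vartheta_{n_k}-f_{k-1}(x_0))/h_k^s$ to $[-B,B]$. Under $f_k$, this is an estimator of $ag_k(0)$ from a unit-noise observation of $ag_k$. Scaling gives $v(a\mathcal G)\ge av(\mathcal G)$. We can therefore choose $g_k$ so that, under $f_k$,
$$\big\|\min\{|\hat\vartheta_{n_k}-f_k(x_0)|/h_k^s,\ 2B\}\big\|\ge av(\mathcal G)-\eta.$$

Whatever the later choices are,
$$\|f-f_k\|_\infty/h_k^s\le C_\eta2^{-\beta Q},\qquad\sqrt{n_k}\,\|f-f_k\|_{L^2}\le C_\eta2^{-Q/2}.$$
The truncated loss is bounded. For large $Q$, independent of $k$ and of the procedure, the risk under $f$ is thus at least $(av(\mathcal G)-2\eta)n_k^{-\beta}$. By (1) and (19), $\rho_{n_k}(f,s)\ge1-O(\eta)$ for every $k\ge1$. For small $\eta$ this exceeds $P$. ∎
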